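# Three-Terminal Interactive Source Coding with Linear Demands: The Exact Region for Finite Linear Sources and a Constant Gap per Dimension for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three terminals observe correlated memoryless sources and broadcast to one another for any finite number of rounds. Each must reconstruct an arbitrary linear function of all three sources. We give an explicit polyhedron, defined by thirteen inequalities, that describes this problem in two settings. If the joint source is uniform on a subspace over a finite field, and the functions are required with vanishing Hamming distortion, the polyhedron is exactly the rate region. If the joint source is a Gaussian or log-concave vector of dimension $d$ with nonsingular covariance, and the errors obey covariance constraints, the polyhedron is within $cd$ bits per terminal of the rate-distortion region, where $c$ is an absolute constant. In both settings one simultaneous transmission attains this performance. An example shows that no log-determinant polyhedron of this kind exists for four Gaussian terminals.

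## I. Introduction

### A. Motivation and related works

Nodes in a sensor network often need estimates that depend on each other's measurements. The basic question is how many bits each node must transmit, and how much is saved by letting the nodes converse.

For two terminals the theory is well developed. Slepian and Wolf [2] and Wyner and Ziv [3] treated one-way communication. Kaspi [4] found the region for any fixed number of rounds, and Ma and Ishwar [5] treated function computation.

Rey Vega, Piantanida and Hero [1] formulated the problem for three terminals that broadcast to one another. They observed that it combines the difficulties of the Berger–Tung [6] and Heegard–Berger [7] problems. They gave a general inner bound and solved five cases, each of which relies on lossless delivery of an entire source or on degraded side information. They left open the general region, the estimation of functions of the sources, and larger networks.

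Linear functions have been studied mainly without interaction. Körner and Marton [8] introduced linear codes for this purpose. Krithivasan and Pradhan [9], Wagner [10], and Maddah-Ali and Tse [11] developed lattice schemes and approximate characterizations for scalar Gaussian sources with one decoder. The closest exact results are those of Sun and Jafar [12] and Yao and Jafar [13], in which a single server that knows all the data broadcasts to two or three users with linear side information and linear demands. In the problem studied here every node both sends and receives, and no node need know all the data.

### B. Main contributions

We consider the network of [1] with all three nodes active and arbitrary linear demands. No Markov chain is assumed.

**The rate-distortion region.** One polyhedron $\mathcal P$, computed from ranks or determinants and free of auxiliary optimizations, gives the results in Table I. They hold for every number of rounds. The constant $c$ does not depend on the dimension, the covariance, the functions or the distortion levels. We do not optimize it.

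| Joint source | Fidelity | Result |
|---|---|---|
| Uniform on a subspace of $\mathbb F_q^d$ | Vanishing Hamming distortion | Region equals $\mathcal P$ |
| Nonsingular Gaussian or log-concave in $\mathbb R^d$ | Error covariance | Gap at most $cd$ per node |
| Density in $\mathbb R^d$ at divergence $\Delta$ from the Gaussian with the same covariance | Error covariance | Gap at most $c(d+\Delta)$ per node |

*Table I. Results of Section V.*

The converse goes beyond cut-set bounds. Its main step is Lemma 1, which shows that successful decoding at all three nodes limits the interaction information left in the sources. The direct part uses seven random additive groups, aligned across the encoders, to meet this limit.

**Larger networks.** We give a Gaussian problem with four terminals in which the growth of an optimal weighted sum-rate depends on whether a parameter is rational. A description of the above form therefore stops at three terminals.

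Section II formulates the problem and Section III presents the inner bound. Section IV relates it to known cases. Section V proves the converse. Section VI gives examples and the four-terminal result, and Section VII concludes. The remaining proofs are in the appendices.

*Notation.* Logarithms are binary. The symbol $h$ denotes entropy for discrete variables and differential entropy for real ones, and $H$ is used only for discrete variables. Node indices are taken modulo 3, and $\{i,j,k\}=\{1,2,3\}$. Except in Appendix D, $O(\cdot)$ hides only absolute constants. We write $\mathbf 1=(1,1,1)$ and $x^+=\max\{x,0\}$.

## II. Problem Formulation

Let $\mathbb F$ be $\mathbb F_q$ or $\mathbb R$, and let $\mathcal A=\mathcal A_1\oplus\mathcal A_2\oplus\mathcal A_3$ with $\mathcal A_i=\mathbb F^{d_i}$, $d_i\ge1$ and $d=d_1+d_2+d_3$. The map $\pi_i:\mathcal A\to\mathcal A$ keeps block $i$ and sets the others to zero.

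The source is an i.i.d. sequence of copies of $X=(X_1,X_2,X_3)\in\mathcal A$. Node $i$ observes $X_i^n$ and wants $F_iX$ at each time, where $F_i$ is any matrix with $d$ columns. We consider two models.

- **Finite model.** $X$ is uniform on a subspace $\Sigma\subseteq\mathcal A$. Equivalently, the $X_i$ are arbitrary linear functions of a uniform vector.
- **Real model.** $X$ has zero mean, covariance $\Sigma\succ0$ and finite differential entropy. We put $\Delta=D(X\,\|\,\mathcal N(0,\Sigma))$.

**Definition 1 ($K$-round code [1]).** In each of $K$ rounds, nodes 1, 2 and 3 broadcast in turn. Each message lies in a fixed finite set and is a function of the sender's source block and the earlier messages. The list of all messages is $\Pi$. Node $i$ forms its estimates from $(X_i^n,\Pi)$. Its rate is $1/n$ times the sum of the logarithms of the sizes of its message sets.

**Definition 2 (Region).** Let $e_{i,t}$ be the error of node $i$ in estimating $F_iX$ at time $t$. The triple $(R_1,R_2,R_3)$ belongs to $\mathcal R(K)$ if, for every $\varepsilon>0$ and all large $n$, some $K$-round code has rates at most $R_i+\varepsilon$ and satisfies, for each $i$,
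$$\frac1n\sum_t\Pr(e_{i,t}\ne0)\le\varepsilon\ \ \text{(finite model)},\qquad \frac1n\sum_t\mathbb E[e_{i,t}e_{i,t}^{\mathsf T}]\preceq(1+\varepsilon)\,\mathrm{Id}\ \ \text{(real model)}.$$
We denote by $\mathcal R$ the closure of $\bigcup_K\mathcal R(K)$.

*Remark 1.* Estimating $MX$ with error covariance at most $D\succ0$ corresponds to $F_i=D^{-1/2}M$. Mean squared error constraints, including six separate constraints $D_{ij}$ as in [1], are treated in Corollary 1.

## III. Inner Bound on the Rate-Distortion Region

### A. Shapes

The following dictionary lets us treat both models together.

| | Finite model | Real model |
|---|---|---|
| Shape $A$ | Subspace | Positive semidefinite matrix |
| Random vector $Z_A$ | Uniform on $A$ | $\mathcal N(0,A)$ |
| $A+B$ | Sum of subspaces | Sum of matrices |
| $M[A]$ | Image $MA$ | $MAM^{\mathsf T}$ |
| $A\preceq B$ | $A\subseteq B$ | $B-A$ positive semidefinite |
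| $aA$, for $a>0$ | $A$ | Scalar multiple |

We write
$$h(A)=h(Z_A),\qquad \delta(A\mid B)=h(A+B)-h(B),\qquad \widehat A=\pi_1[A]+\pi_2[A]+\pi_3[A].$$
For a real shape supported on some of the blocks, inverses and entropies are taken on those blocks.

The *error shape* $E_i$, supported on $\mathcal A_j\oplus\mathcal A_k$, describes the uncertainty that node $i$ may keep. In the finite model,
$$E_i=\{x\in\Sigma:\pi_ix=0,\ F_ix=0\}.$$
In the real model, $E_i^{-1}$ is the principal submatrix of $\Sigma^{-1}+F_i^{\mathsf T}F_i$ on blocks $j,k$.

Put $L_i=\pi_{i+1}-\pi_{i+2}$, so that $L_1+L_2+L_3=0$. The *alignment shape* describes triples of tolerable errors that sum to zero:
$$T=\{z\in\mathcal A:L_iz\in E_i\ \text{for all }i\}\ \ \text{(finite)},\qquad T=\Big(\sum_iL_i^{\mathsf T}E_i^{-1}L_i\Big)^{-1}\ \ \text{(real)}.$$
Finally, let $O_i=T\cap\mathcal A_i$ in the finite model and $O_i=((T^{-1})_{ii})^{-1}$ in the real model.

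For $j\ne i$ these shapes satisfy
$$L_i[T]\preceq E_i\preceq\Sigma,\qquad O_j\preceq E_i,\qquad \pi_j[T]\preceq\pi_j[E_i],\tag{1}$$
$$\widehat E_i\preceq3(\Sigma+\pi_j[E_i]),\qquad \widehat T\preceq5(\Sigma+\pi_j[T]).\tag{2}$$
In the real model, (1) follows from the fact that $B^{-1}\succeq M^{\mathsf T}A^{-1}M$ implies $M[B]\preceq A$. The same fact gives $F_i[E_i]\preceq\mathrm{Id}$. Relation (2) follows from (1), because $\pi_kZ_{E_i}=Z_{E_i}-\pi_jZ_{E_i}$ and $\pi_kZ_T=\pi_jZ_T\pm L_iZ_T$.

### B. Inner bound

Let $G=Z_\Sigma$ and $\Sigma_{jk}=(\pi_j+\pi_k)[\Sigma]$. Define
$$r_i=h(G_i\mid G_jG_k)-h(O_i),\qquad \gamma_i=I(G_j;G_k\mid G_i),$$
$$\tau=\delta(\widehat T\mid\Sigma),\qquad \sigma_i=\delta(\widehat E_i\mid\Sigma_{jk}),\qquad \kappa(S)=\delta\Big(\sum_{i\in S}\widehat E_i\,\Big|\,\Sigma\Big).$$
Write $\tilde R_i=R_i-r_i$. The polyhedron $\mathcal P$ consists of the triples that satisfy, for every $i$ and every nonempty $S\subseteq\{1,2,3\}$,
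$$\tilde R_i\ge0,\tag{3}$$
$$\tilde R_1+\tilde R_2+\tilde R_3\ge\gamma_i-\sigma_i-\tau,\tag{4}$$
$$\sum_{i\in S}(\tilde R_{i+1}+\tilde R_{i+2})\ge\sum_{i\in S}\gamma_i-\kappa(S)-(|S|-1)\tau.\tag{5}$$

**Theorem 1 (Inner bound).** *In the finite model, $\mathcal P\subseteq\mathcal R(1)$, with linear codes that make no errors. In the real model, $\mathcal P+cd\,\mathbf 1\subseteq\mathcal R(1)$ for an absolute constant $c$. In both models each message depends only on its sender's source.*

The proof is in Appendix C and uses the packing result of Appendix B.

*Remark 2.* Each encoder covers its source space with translates of a tile and sends the index of a translate. The tiles are built from seven groups. One is used by all three encoders, three are used by pairs, and three are private. The shared groups make the errors about different sources line up inside $E_i$, where they are harmless. This extends the use of a common code by two encoders in [8], [9]. Generic subspaces and triples with zero sum also appear in [13].

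## IV. Known Cases and Related Work

*1) Lossless exchange [1, Sec. VI-B], [16].* In the finite model take $F_i=\mathrm{Id}$. Then $E_i=T=\{0\}$, and $\mathcal P$ reduces to
$$R_i\ge H(X_i\mid X_jX_k),\qquad R_j+R_k\ge H(X_jX_k\mid X_i).$$

*2) Two-terminal computation [5].* In the finite model take $X_3=0$ and $F_3=0$. The nontrivial constraints are $R_1\ge H(F_2X\mid X_2)$ and $R_2\ge H(F_1X\mid X_1)$.

*3) Computation broadcast [12], [13].* The linear two-user problem of [12] is the finite model with $X_1$ determining $X_2$ and $X_3$, and with $R_2=R_3=0$. The three-user problem of [13] has a fourth terminal as its only sender. It is not a case of our model.

*4) Gaussian linear functions [9], [10].* Taking $X_3$ independent of $(X_1,X_2)$ and $F_1=F_2=0$ gives an interactive vector version of the problem of these papers.

## V. The Rate-Distortion Region for Linear and Gaussian Sources

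**Theorem 2 (Finite model).** *For every finite field, every subspace $\Sigma$, all linear demands and every $K\ge1$,*
$$\mathcal R(K)=\mathcal R=\mathcal P.$$

**Theorem 3 (Real model).** *There is an absolute constant $c$ such that, for every source in the real model and all linear demands,*
$$\mathcal P+cd\,\mathbf 1\ \subseteq\ \mathcal R(1)\ \subseteq\ \mathcal R\ \subseteq\ \mathcal P-c(d+\Delta)\,\mathbf 1.$$

*Remark 3.* For Gaussian sources $\Delta=0$. For log-concave sources $\Delta=O(d)$, by the bound on the isotropic constant proved in [17] and its entropic form in [18]. Thus interaction saves nothing in the finite model, and at most $O(d)$ bits per node for these real sources.

*Remark 4.* Theorem 3 adds the gap to all three rates. It makes no claim about a slice of the region in which one rate is held at exactly zero.

*Proof of Theorems 2 and 3.* The direct parts are Theorem 1. For the converse, fix a code as in Definition 2 with $\varepsilon\le1$.

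In this proof and in Appendix A, random variables denote blocks of length $n$, and information quantities are divided by $n$. Each noise $Z_A$ is i.i.d. in time and independent of everything introduced before it. We write $a\lesssim b$ for $a\le b+O(d+\Delta)$ in the real model. In the finite model it means $a\le b+o(1)$ as $\varepsilon\to0$, uniformly in $n$ and $K$.

In the real model, the entropy of any set of blocks of $X$ lies between its Gaussian value minus $\Delta$ and its Gaussian value. This follows from data processing for divergence.

We say that $Y$ *locates $u$ within $A$* if some estimate of $u$ from $Y$ has errors $e_t$ with
$$\frac1n\sum_t\Pr(e_t\notin A)\le O(\varepsilon)\ \ \text{(finite)},\qquad \frac1n\sum_t\mathbb E[e_te_t^{\mathsf T}]\preceq O(1)\,A\ \ \text{(real)}.$$
Linear maps and sums of boundedly many estimates transform the shapes in the obvious way, even when the errors are dependent.

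By Lemma 2(b) in Appendix A, $(X_i,\Pi)$ locates $X$ within $E_i$. To see this, combine the decoder's output with the linear estimate of $(X_j,X_k)$ from $X_i$, whose error has the shape of $G$ given $G_i$. Call the resulting estimate $\hat X^{(i)}$. Its $i$-th block is $X_i$.

A *transcript* is a finite sequence of variables, each generated by one node from its source, the earlier variables and fresh private noise. All transcripts below have finite mutual information with $X$. For a transcript $W$ put
$$m_i(W)=I(X_j;X_k\mid X_iW),\qquad \Gamma(W)=\sum_ih(X_i\mid W)-h(X\mid W),$$
$$\theta(W)=I(X_j;X_k\mid X_iW)-I(X_j;X_k\mid W).$$
The interaction information $\theta(W)$ does not depend on $i$. The chain rule and nonnegativity of mutual information give
$$m_1(W)+m_2(W)+m_3(W)=\Gamma(W)+2\theta(W),\qquad \theta(W)\le m_i(W).\tag{6}$$

#### 1) Rate at one node

Let $\rho_i=I(X_i;\Pi\mid X_jX_k)$. This is the sum of $H(M\mid\text{past},X_jX_k)$ over the messages $M$ of node $i$, so $\rho_i\le R_i+\varepsilon$.

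The observation $(X_j,X_k,\Pi)$ locates $\pi_iX$ within $E_j$ and within $E_k$. By Lemma 2(b) it locates $X_i$ within $O_i$. Lemma 2(a) then gives $h(X_i\mid X_jX_k\Pi)\lesssim h(O_i)$. Hence
$$R_i\gtrsim\rho_i\gtrsim r_i.\tag{7}$$

#### 2) Sum-rate of two nodes

We have
$$R_j+R_k+2\varepsilon\ \ge\ I(X_j;\Pi\mid X_i)+\rho_k\ =\ \rho_j+\rho_k+I(X_j;X_k\mid X_i)-m_i(\Pi).$$
The middle expression equals $H(\Pi\mid X_i)$. The equality follows by expanding $I(X_j;X_k\Pi\mid X_i)$ in two ways. With (7),
$$\tilde R_j+\tilde R_k\gtrsim\gamma_i-m_i(\Pi).\tag{8}$$
It remains to show that the three quantities $m_i(\Pi)$ cannot all be large.

#### 3) Interaction information

**Lemma 1.** *Every transcript $W$ that contains $\Pi$ satisfies $\theta(W)\lesssim\tau$.*

*Proof.* Let node 2 append $V=\hat X^{(2)}+Z_{E_2}+Z_{E_3}$. Then
$$\begin{aligned}
m_1(W)&\overset{(a)}=I(V;X_3\mid X_1W)+m_1(W,V)\\
&\overset{(b)}\le I(V;X_3\mid W)+I(V;X\mid X_3W)+m_1(W,V)\\
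&\overset{(c)}\lesssim I(X_2;X_3\mid W)+m_1(W,V),
\end{aligned}\tag{9}$$
where

- (a) holds because $V$ is generated from $(X_2,W)$;
- (b) bounds the first term by $I(V;X\mid W)$ and expands it;
- (c) uses data processing and Lemma 2(a), since $\hat X^{(3)}$ locates $\hat X^{(2)}$ within $E_2+E_3$, which in the real model is positive definite on $\mathcal A$.

To bound $m_1(W,V)$, put
$$e_1=X-\hat X^{(1)},\qquad e_2=\hat X^{(2)}-X+Z_{E_2},\qquad e_3=Z_{E_3}.$$
Then $\pi_ie_i=0$, and the zero estimate locates $e_i$ within $E_i$. The sum $y=e_1+e_2+e_3=V-\hat X^{(1)}$ is a function of $(X_1,W,V)$. Define $z=\pi_2e_1+\pi_3e_2+\pi_1e_3$. Direct substitution gives
$$L_iz=e_i-\pi_{i+2}\,y,\qquad i=1,2,3.$$
Thus $y$ locates each $L_iz$ within $E_i$. By Lemma 2(b), it locates $z$ within $T$.

Since $\pi_2X=\pi_2\hat X^{(1)}+\pi_2z$, the observation $(X_1,W,V)$ locates $X_2$ within $\pi_2[T]$. Lemma 3(c) gives
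$$m_1(W,V)\lesssim\delta(\pi_2[T]\mid\Sigma)\le\tau.$$
Substituting in (9) proves the lemma. ∎

#### 4) Joint bounds on the residual dependence

We claim that, for every nonempty $S$,
$$\sum_{i\in S}m_i(\Pi)\lesssim\kappa(S)+(|S|-1)\tau.\tag{10}$$
For $S=\{i\}$ this is Lemma 3(c) with the shape $\pi_j[E_i]\preceq\widehat E_i$.

For $|S|\ge2$, let $A=\sum_{i\in S}\widehat E_i$ and $Y=X+Z_A$. The three blocks of $Z_A$ are independent, so $W=(\Pi,Y)$ is a transcript. For $i\in S$, node $i$ locates $X$ within $A$, because $E_i\preceq2\widehat E_i$. Lemma 2(a) therefore gives
$$m_i(\Pi)\le m_i(W)+I(Y;X_j\mid X_i\Pi)\lesssim m_i(W).\tag{11}$$
For both $|S|=2$ and $|S|=3$, relation (6) implies
$$\sum_{i\in S}m_i(W)\le\Gamma(W)+(|S|-1)\theta(W).$$
By Lemma 3(a) and (b), $\Gamma(W)\le\Gamma(Y)\lesssim\kappa(S)$. Lemma 1 now yields (10).

#### 5) Dependence created by one node

This step uses the dependence-balance argument of Hekstra and Willems [15]. Let $Y=(X_j,X_k)+Z_{\widehat E_i}$ and $W=(\Pi,Y)$. Reveal the messages one at a time and follow $I(X_j;X_k\mid Y,\text{past})$.

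A message of node $j$ or node $k$ cannot increase this quantity. A message $M$ of node $i$ increases it by at most
$$I(M;X_jX_k\mid Y,\text{past})\le H(M\mid\text{past})-H(M\mid\text{past},X_jX_k).$$
The initial value is $\lesssim\sigma_i$ by Lemma 3(b). Summing over the messages,
$$I(X_j;X_k\mid W)\lesssim\sigma_i+R_i-\rho_i\lesssim\sigma_i+\tilde R_i.$$
Inequality (11) holds for this $W$ too, by the same argument. Lemma 1 then gives
$$m_i(\Pi)\lesssim\tilde R_i+\sigma_i+\tau.\tag{12}$$

#### 6) Conclusion

Inequality (7) gives (3). Inequalities (8) and (12) give (4). Summing (8) over $S$ and using (10) gives (5).

In the finite model, let $\varepsilon\to0$. In the real model, each inequality holds up to $O(d+\Delta)$. All coefficients of the rates are nonnegative, so adding $c(d+\Delta)$ to each rate makes every inequality hold exactly. Since $\mathcal P$ is closed, the conclusions extend to $\mathcal R$. ∎

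**Corollary 1 (Mean squared error criteria).** *In the real model, suppose instead that each node must satisfy finitely many constraints $\operatorname{tr}(\Omega C)\le D$, with $\Omega\succeq0$ and $D>0$, on the average error covariance $C$ of its estimate of $X$. Then Theorem 3 holds with $\mathcal P$ replaced by the union of the polyhedra for $F_i=C_i^{-1/2}$, over all $C_i\succ0$ that satisfy the constraints of node $i$.*

*Proof.* A code for such $F_i$ has error covariances at most $(1+\varepsilon)C_i$, which gives the direct part. Conversely, take a code with error covariances $C_i'$ that meets the constraints with small enough slack. For small $\eta>0$, the matrices $C_i=\frac12(C_i'+\eta\,\mathrm{Id})$ satisfy the constraints, and $C_i'\preceq2C_i$. The converse above applies to this code with $\varepsilon=1$. ∎

## VI. Discussion

### A. Examples

In both examples the lower-case letters are independent uniform symbols of $\mathbb F_q$, and rates are in units of $\log q$.

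*1) The cut-set bound is not tight.* Let
$$X_1=(b+s,\,c),\qquad X_2=(c+s,\,a),\qquad X_3=(a+s,\,b),$$
and let every node want $s$. Then $T=\{0\}$, $r_i=\sigma_i=\tau=0$, $\gamma_i=2$ and $\kappa(S)=\min\{|S|,2\}$. The region is
$$R_i\ge0,\qquad R_j+R_k\ge1,\qquad R_1+R_2+R_3\ge2.$$
The cut-set bound allows $(\frac12,\frac12,\frac12)$, which (4) excludes.

*2) Unequal weights are needed.* Let
$$X_1=(a,b,x+y),\qquad X_2=(a,x),\qquad X_3=(b,y),$$
and let the three nodes want $x$, $b$ and $a$, respectively. Then $r_i=\sigma_i=\tau=0$ and $(\gamma_1,\gamma_2,\gamma_3)=(1,2,2)$. Also $\kappa(\{1\})=0$, and $\kappa(S)=1$ for every other nonempty $S$. Inequality (5) for $S=\{2,3\}$ reads
$$2R_1+R_2+R_3\ge3.$$
It is the only one of the thirteen that excludes $(0,1,1)$.

### B. Four terminals

Definitions 1 and 2 extend directly to four nodes. Let $U_1,U_2,V_1,V_2$ be independent $\mathcal N(0,P)$ variables, and put
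$$X_1=(U_1,U_2),\qquad X_2=(V_1,V_2),$$
$$X_3=X_1+X_2+N_3,\qquad X_4=X_1+\lambda X_2+N_4,$$
where $N_3,N_4$ are independent standard Gaussian vectors. Node 3 wants $U_2$ and node 4 wants $U_1$, each with mean squared error 1. Let $\Phi(\lambda,P)$ be the infimum of $R_1+R_2+R_3+3R_4$ over achievable rates, with any number of rounds.

**Theorem 4.** *For this source,*
$$\limsup_{P\to\infty}\frac{\Phi(\lambda,P)}{\frac12\log P}\le\frac32\quad\text{if $\lambda$ is a quadratic irrational},$$
$$\liminf_{P\to\infty}\frac{\Phi(\lambda,P)}{\frac12\log P}>\frac32\quad\text{if }\lambda\in\mathbb Q\setminus\{0,1\}.$$

The proof is in Appendix D.

In the real model, $\mathcal P$ has finitely many fixed normals. Its offsets are fixed linear combinations of logarithms of rational functions of the entries of $\Sigma$ and the $F_i$. No polyhedron of this form is within a bounded gap of the four-terminal region.

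Indeed, by linear programming duality, the minimum of the weighted sum over such a polyhedron is a maximum of finitely many such combinations. The degree in $P$ of a nonzero rational function of $(\lambda,P)$ is the same for all but finitely many $\lambda$. The minimum divided by $\log P$ would therefore have the same limit for all but finitely many $\lambda$, contrary to Theorem 4.

This use of rational parameters follows the work of Etkin and Ordentlich [19] and Wu, Shamai and Verdú [20] on interference channels. Sun [21] studies the role of the cross-ratio in a four-terminal computation problem over finite fields.

## VII. Summary

For arbitrary linear demands and any number of rounds, we determined the three-terminal region exactly for finite linear sources with vanishing distortion. For nonsingular Gaussian and log-concave sources under quadratic criteria, we determined it within a constant number of bits per dimension. Structured codes without interaction suffice for both statements. No approximation of the same form exists for four Gaussian terminals. We do not determine the exact Gaussian region or the region for general discrete sources.

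## Appendix A. Estimation and Interaction Lemmas

**Lemma 2.** *In the real model, assume that each shape below is positive definite on its own space.*

*(a) If $Y$ locates $u$ within $A$, then $h(u\mid Y)\lesssim h(A)$. Moreover, $I(u+Z_A;V\mid Y)\lesssim0$ whenever $Z_A$ is independent of $(u,V,Y)$.*

*(b) Suppose $Y$ locates $M_su$ within $A_s$ for at most three indices $s$. Then $Y$ locates $u$ within $B$, where $B=\bigcap_sM_s^{-1}A_s$ in the finite model and $B=(\sum_sM_s^{\mathsf T}A_s^{-1}M_s)^{-1}$ in the real model.*

*Proof.* (a) Subtract the estimate and bound the entropy by the sum over time. In the real model, both the error and the error plus $Z_A$ have average second moment $\preceq O(1)A$. The Gaussian maximum-entropy bound and concavity of $\log\det$ bound their entropies by $h(A)+O(d)$.

In the finite model, each letter has entropy at most $h(A)+H(e_t\bmod A)$. The average of the last term is $o(1)$ by Fano's inequality. In both models, finish with $h(u+Z_A\mid V,Y)\ge h(A)$.

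(b) In the finite model, choose at each time any vector consistent with all the estimates modulo the $A_s$. Whenever all the errors lie in their shapes, this vector differs from $u$ by an element of $B$.

In the real model, the weighted least-squares estimate has error $B\sum_sM_s^{\mathsf T}A_s^{-1}e_s$, where $e_s$ is the error of the $s$-th estimate. Its average second moment is at most $O(1)\sum_sBM_s^{\mathsf T}A_s^{-1}M_sB=O(1)B$. ∎

Part (a) of the next lemma is the standard monotonicity of dependence under public discussion; compare [4], [16]. Parts (b) and (c) use additive test channels as in Zamir [14].

**Lemma 3.** *In the real model, assume that $A$ is positive definite on the blocks indicated.*

*(a) Appending a variable to a transcript does not increase $m_i$ or $\Gamma$. In particular, if $Y$ consists of sources observed through independent fresh noises, then $m_i(W,Y)\le m_i(Y)$ and $\Gamma(W,Y)\le\Gamma(Y)$.*

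*(b) Let $A=\widehat A$. If $A$ is a shape on $\mathcal A$ and $Y=X+Z_A$, then $\Gamma(Y)\lesssim\delta(A\mid\Sigma)$. If $A$ is a shape on $\mathcal A_j\oplus\mathcal A_k$ and $Y=(X_j,X_k)+Z_A$, then $I(X_j;X_k\mid Y)\lesssim\delta(A\mid\Sigma_{jk})$.*

*(c) If $W$ is a transcript and $(X_i,W)$ locates $X_j$ within a shape $A$ on $\mathcal A_j$, then $m_i(W)\lesssim\delta(A\mid\Sigma)$.*

*Proof.* (a) Let node $i$ append $V$. Then $m_i$ is unchanged. The quantity $m_j$ decreases by $I(V;X_k\mid X_jW)$, and symmetrically for $m_k$. The quantity $\Gamma$ decreases by $I(V;X_j\mid W)+I(V;X_k\mid W)$. For the second statement, place $Y$ at the start of the transcript.

(b) We have $\sum_ih(X_i\mid Y)\le h(A)$ and $h(X\mid Y)=h(X)+h(A)-h(Y)$. Hence
$$\Gamma(Y)\le h(Y)-h(X)\lesssim\delta(A\mid\Sigma).$$
The proof for two blocks is identical.

(c) Put $Y=X_j+Z_A$. By Lemma 2(a) and part (a),
$$m_i(W)\le I(Y;X_j\mid X_iW)+m_i(W,Y)\lesssim m_i(Y).$$
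Next, $h(X_j\mid X_iY)\le h(A)$, and
$$h(X_j\mid X_iX_kY)=h(X_j\mid X_iX_k)+h(A)-h(Y\mid X_iX_k).$$
Therefore $m_i(Y)\le h(X+Z_A)-h(X)\lesssim\delta(A\mid\Sigma)$. ∎

## Appendix B. Simultaneous Packing of Seven Groups

In Appendices B and C, every $O(d)$ term is zero in the finite model. We take $j=i+1$ and $k=i+2$. The arguments use only (1), (2) and a rate triple satisfying (3)–(5).

### A. Rates of the groups

Define seven shapes $A_s$ and numbers $w_s$:
$$\begin{aligned}
A_0&=T,& w_0&=\tau,\\
A_i&=E_i,& w_i&=(\gamma_i-\tau-\tilde R_j-\tilde R_k)^+,\\
A_{i'}&=\pi_i[\Sigma],& w_{i'}&=I(G_i;G_jG_k)-\tilde R_i-w_0-w_j-w_k.
\end{aligned}$$
Only the $w_{i'}$ can be negative.

Decoder $i$ is concerned with the six indices $\mathcal J_i=\{0,1,2,3,j',k'\}$. For this decoder put
$$\phi_s=\pi_j\ \text{ for }s\in\{0,i,k,j'\},\qquad \phi_s=\pi_k\ \text{ for }s\in\{j,k'\}.$$

**Lemma 4.** *For every $i$ and every nonempty $\mathcal J\subseteq\mathcal J_i$,*
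$$\sum_{s\in\mathcal J}w_s\le\delta\Big(\sum_{s\in\mathcal J}\phi_s[A_s]\,\Big|\,\Sigma\Big)+O(d).$$

*Proof.* By (2), it suffices to prove the bound with $\varrho=\delta(\sum_{s\in\mathcal J}\widehat A_s\mid\Sigma)$ on the right.

*No primed index.* For $\mathcal J=\{0\}$ we have $w_0=\varrho$. Otherwise let $S=\mathcal J\setminus\{0\}$ and $S^+=\{s\in S:w_s>0\}$. If $S^+$ is nonempty, (5) for $S^+$ gives
$$w_0+\sum_{s\in S}w_s\le\kappa(S^+)\le\varrho.$$
If $S^+$ is empty, the sum is at most $\tau$, and $\tau\le\kappa(S)+O(d)$ by (1) and (2).

*One primed index $a'$.* Let $b,b^*$ be the two nodes other than $a$. By (3) and (4), $w_a\le\tilde R_a+\sigma_a$. Hence
$$\sum_{s\in\mathcal J}w_s\le I(G_a;G_bG_{b^*})+\sigma_a1_{\{a\in\mathcal J\}}.\tag{13}$$
Let $N=\widehat E_a$ if $a\in\mathcal J$, and $N=0$ otherwise. The chain rule gives
$$h(\Sigma+\pi_a[\Sigma]+N)\ge h(\Sigma_{bb^*}+N)+h(G_a).$$
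So $\varrho$ is at least the right side of (13).

*Two primed indices.* The sum is at most the sum of all six numbers, which equals
$$I(G_j;G_iG_k)+I(G_k;G_iG_j)-(\tilde R_j+\tilde R_k+w_0+w_i).$$
The bracket is at least $\gamma_i$. The sum is therefore at most $h(G_1)+h(G_2)+h(G_3)-h(G)$. By the chain rule, this is at most $\delta(\pi_j[\Sigma]+\pi_k[\Sigma]\mid\Sigma)\le\varrho$. ∎

### B. Random groups

Regard a source block as a $d\times n$ matrix. Define
$$\mathcal B(A)=A^n\ \ \text{(finite)},\qquad \mathcal B(A)=\{x:xx^{\mathsf T}\preceq nA\}\ \ \text{(real)}.$$
In the finite model, $a\mathcal B(A)$ means $\mathcal B(A)$, volume means cardinality, and integrals are sums. In both models $\mathcal B(A)$ is symmetric and increasing in $A$, and
$$a\mathcal B(A)+b\mathcal B(A)=(a+b)\mathcal B(A),\qquad M\mathcal B(A)\subseteq\mathcal B(M[A]).$$

For an absolute constant $a$ and large $n$,
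$$\tfrac1n\log\operatorname{vol}(a\mathcal B(A))=h(A)+O(d),\tag{14}$$
where real volume is taken on the blocks on which $A$ is positive definite. To check this, reduce to $A=\mathrm{Id}$. A Euclidean ball gives the upper bound. For the lower bound, a matrix with i.i.d. $\mathcal N(0,\frac12)$ entries has density at most 1 and lies in $\mathcal B(\mathrm{Id})$ with probability tending to 1.

Let $\eta>0$ be arbitrary in the finite model. In the real model let $\eta=c_0d$ for a sufficiently large absolute constant $c_0$.

**Lemma 5.** *For all large $n$ there are discrete additive groups $\Lambda_s$, which are subspaces in the finite model, with the following properties.*

*(a) The set $Q_s=\Lambda_s\cap2\mathcal B(A_s)$ has at least $2^{n(w_s-\eta)}$ elements.*

*(b) For each $i$, if $v_s\in\Lambda_s\cap28\mathcal B(A_s)$ for $s\in\mathcal J_i$ and $\sum_s\phi_sv_s\in28\mathcal B(\Sigma)$, then every $v_s$ is zero.*

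*Proof.* If $w_s\le\eta$, take $\Lambda_s=\{0\}$. Choose the other groups independently as follows, with $\nu_s=2^{-n(w_s-\eta)}\operatorname{vol}\mathcal B(A_s)$.

In the real model, $\Lambda_s$ is a Haar-random lattice of covolume $\nu_s$ in the span of $\mathcal B(A_s)$. By averaging, some translate of it has at least $2^{n(w_s-\eta)}$ points in $\mathcal B(A_s)$. Subtracting one of them from all gives (a).

In the finite model, $\Lambda_s$ is the kernel of a uniformly random linear map from $A_s^n$ to $\mathbb F_q^{\lfloor\log_q\nu_s\rfloor}$. Here $\nu_s\ge1$, because Lemma 4 gives $w_s\le h(A_s)$. Property (a) is immediate.

For every measurable $f\ge0$ on the span of $\mathcal B(A_s)$,
$$\mathbb E\sum_{v\in\Lambda_s\setminus\{0\}}f(v)\le\frac{q_0}{\nu_s}\int f.\tag{15}$$
In the real model this is Siegel's mean value theorem [23], which holds with equality and $q_0=1$ in dimension at least 2. In the finite model it holds with $q_0=q$.

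Fix $i$, and count the violations of (b) whose nonzero entries are exactly those indexed by $\mathcal J$. All these indices have $w_s>\eta$. By (14), (15) and independence, the expected count is at most
$$q_0^6\;2^{\,n\left(\sum_{s\in\mathcal J}(w_s-\eta)+O(d)\right)}\;\Pr\Big(\sum_{s\in\mathcal J}\phi_s\xi_s\in28\mathcal B(\Sigma)\Big),\tag{16}$$
where the $\xi_s$ are independent and uniform on $28\mathcal B(A_s)$.

Let $N=\sum_{s\in\mathcal J}\phi_s[A_s]$. In the finite model, the sum is uniform on $N^n$, so the probability equals $2^{-n\delta(N\mid\Sigma)}$.

In the real model, (14) shows that the density of $\xi_s$ is at most $2^{O(nd)}$ times that of $n$ independent copies of $Z_{A_s}$. Also
$$1_{\{x\in28\mathcal B(\Sigma)\}}\le\exp\big(392\,nd-\tfrac12\operatorname{tr}x^{\mathsf T}\Sigma^{-1}x\big),\qquad \mathbb E\exp\big(-\tfrac12Z_N^{\mathsf T}\Sigma^{-1}Z_N\big)=2^{-\delta(N\mid\Sigma)}.$$
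So the probability is at most $2^{-n(\delta(N\mid\Sigma)-O(d))}$.

By Lemma 4, expression (16) is at most $q_0^6\,2^{-n(\eta-O(d))}$, which tends to zero. A union bound over $i$ and $\mathcal J$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

Take a point of $\mathcal P$. In the real model, first divide all the $E_i$, and with them $T$ and the $O_i$, by $576=24^2$. Relations (1) and (2) remain true. The constants in (3)–(5) change by $O(d)$, so these inequalities hold again after each rate is increased by $O(d)$. We use the new shapes and rates below, and fix groups as in Lemma 5.

### A. Codebook generation

The tile of node $j$ is the symmetric set
$$\mathcal T_j=\mathcal B(O_j)+\pi_j(Q_0+Q_i+Q_k+Q_{j'}).$$
Different choices from the four sets $Q_s$ give disjoint translates of $\mathcal B(O_j)$. Otherwise their difference would violate Lemma 5(b), because $2\mathcal B(O_j)\subseteq28\mathcal B(\Sigma)$. Therefore
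$$\begin{aligned}
\tfrac1n\log\operatorname{vol}\mathcal T_j&\ge h(O_j)+w_0+w_i+w_k+w_{j'}-4\eta-O(d)\\
&=h(G_j)-R_j-4\eta-O(d).
\end{aligned}$$
By (1), $\mathcal T_j\subseteq9\mathcal B(\pi_j[\Sigma])$.

Following Ruzsa's covering argument [24], choose a maximal set $\mathcal C_j\subseteq2\mathcal B(\pi_j[\Sigma])$ such that the translates $u+\mathcal T_j$, $u\in\mathcal C_j$, are disjoint. They lie in $11\mathcal B(\pi_j[\Sigma])$, so
$$\tfrac1n\log|\mathcal C_j|\le R_j+4\eta+O(d).\tag{17}$$
By maximality, the sets $u+\mathcal T_j+\mathcal T_j$ cover $2\mathcal B(\pi_j[\Sigma])$.

### B. Encoding and decoding

Let $x$ be the source block. Node $j$ sends the first $u_j\in\mathcal C_j$ with $\pi_jx\in u_j+\mathcal T_j+\mathcal T_j$. It sends a fixed index if there is none.

Node $i$ looks for $x'\in2\mathcal B(\Sigma)$ such that
$$\pi_ix'=\pi_ix,\qquad \pi_jx'\in u_j+\mathcal T_j+\mathcal T_j,\qquad \pi_kx'\in u_k+\mathcal T_k+\mathcal T_k.$$
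It takes the lexicographically first point of this finite or compact set, or $x'=0$ if the set is empty. It outputs $F_ix'$.

In the finite model $\mathcal T_j$ is a subspace and the message is a coset of it, so the encoders are linear.

### C. Error and distortion analysis

Suppose $x\in2\mathcal B(\Sigma)$. Then $x$ is itself a candidate. The error $e=x-x'$ lies in $4\mathcal B(\Sigma)$ and satisfies $\pi_ie=0$. Each of its other two blocks is a sum of four elements of the corresponding tile:
$$\pi_je=o_j+\pi_j(a_0+a_i+a_k+a_{j'}),\qquad \pi_ke=o_k+\pi_k(b_0+b_i+b_j+b_{k'}).$$
Here $o_j\in4\mathcal B(O_j)$, $o_k\in4\mathcal B(O_k)$ and $a_s,b_s\in\Lambda_s\cap8\mathcal B(A_s)$.

Put $g=o_j+o_k+b_i-L_ib_0$. By (1), $g\in24\mathcal B(E_i)$, and so $e-g\in28\mathcal B(\Sigma)$. Since $L_i=\pi_j-\pi_k$ and $b_i=\pi_jb_i+\pi_kb_i$,
$$e-g=\pi_j\big((a_0+b_0)+(a_i-b_i)+a_k+a_{j'}\big)+\pi_k(b_j+b_{k'}).$$
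Lemma 5(b) forces the right side to vanish. Thus $e\in24\mathcal B(E_i)$.

In the finite model the assumption on $x$ always holds, and $F_ie=0$. Since $\eta$ is arbitrary, (17) proves the theorem.

In the real model, the initial scaling gives $(F_ie)(F_ie)^{\mathsf T}\preceq n\,\mathrm{Id}$. The event $x\notin2\mathcal B(\Sigma)$ has vanishing probability by the law of large numbers. Its contribution to the distortion also vanishes, because $\|x\|^2/n$ is uniformly integrable and $\|x'\|^2/n$ is bounded. By (17), the excess rate is $O(d)$. ∎

## Appendix D. Proof of Theorem 4

In this appendix, implied constants may depend on $\lambda$. We put $\ell=\frac12\log P$ and take $P$ large.

### A. Quadratic irrational $\lambda$

We use a scalar code in which nodes 3 and 4 are silent. Put $\beta=\ln P$, $m=\lceil\beta^2P^{1/4}\rceil$ and $s=1/(2+2|\lambda|)$. Define
$$a_1=\lfloor U_1/s\rfloor,\qquad a_2=\lfloor U_2/(\lambda s)\rfloor,\qquad b_1=\lfloor V_1/s\rfloor,\qquad b_2=\lfloor V_2/s\rfloor.$$
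Node 1 sends $a_1+a_2$ modulo $m$. Node 2 sends $b_1$ and $b_2$ modulo $m$. They also send all four integers modulo $\lceil\beta^2\rceil$. The total rate is $(\frac32+o(1))\ell$.

Except on an event whose probability is smaller than every power of $1/P$, the four integers are $O(\beta\sqrt P)$ and the noises are $O(\beta)$. Node 3 then knows $a_1+b_1$ and $\lambda a_2+b_2$ up to $O(\beta)$. The residues modulo $\lceil\beta^2\rceil$ give it $a_1+b_1$ exactly. It deduces $a_1\bmod m$, and then $a_2\bmod m$.

Two distinct remaining candidates for $(a_2,b_2)$ would differ by $m(u,v)$, with integers $(u,v)\ne0$ satisfying
$$|u|=O(\beta\sqrt P/m),\qquad m\,|\lambda u+v|=O(\beta).$$
Liouville's inequality $|\lambda u+v|\ge c_\lambda/(1+|u|)$ would give $m^2=O(\beta^2\sqrt P)$. This is false for large $P$. So node 3 recovers $a_2$, and hence $U_2$ with error at most $\frac12$.

Node 4 knows $a_2+b_2$ and $a_1+\lambda b_1$ up to $O(\beta)$, and recovers $a_1$ in the same way. Clipping the outputs to $[-P,P]$ makes the distortion from the exceptional event negligible.

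### B. Rational $\lambda\notin\{0,1\}$

We use a result of Tao [22, Thm. 1.3(i)]. There is $\vartheta=\vartheta(\lambda)\in[1,2)$ such that all finitely supported rational random variables $U,V$, dependent or not, satisfy
$$H(U+\lambda V)\le\vartheta\max\{H(U),H(V),H(U+V)\}.$$
The inequality extends to $\mathbb Q^n$ through a linear map to $\mathbb Q$ that is injective on the finite sets involved. Any two of $U$, $V$ and $U+V$ determine $(U,V)$, so the maximum is at most $H(U+V)+I(U;V)$. Averaging over any conditioning variable $W$ gives
$$H(U+\lambda V\mid W)\le\vartheta\big[H(U+V\mid W)+I(U;V\mid W)\big].\tag{18}$$

Fix a code and divide information quantities by $n$. Let $U,V$ be the blocks $U_1^n,V_1^n$ rounded to the nearest integers in $[-P,P]$. The rounding errors have bounded mean square. Put $f=U+\lambda V$ and $W=(\Pi,U_2^n,V_2^n)$. We use the fact that an integer block which can be estimated with bounded mean squared error has conditional entropy $O(1)$.

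First, $f$ takes values in a fixed multiple of $\mathbb Z^n$ and has second moment $O(P)$ per letter. Hence $H(f)\le\ell+O(1)$.

Second, $U_1^n$ and $V_1^n$ are independent given $(U_2^n,V_2^n)$. Only messages of nodes 3 and 4 can increase their conditional mutual information. Hence $I(U;V\mid W)\le R_3+R_4+O(1)$.

Third, $H(U\mid X_4,\Pi)=O(1)$, and $(f,U)$ determines $V$. Therefore
$$\begin{aligned}
H(U,V\mid f,W)&\le I(U,V;X_4\mid f,W)+O(1)\\
&\le I(X_1X_2X_3;X_4\mid f,U_2^n,V_2^n)+H(\Pi\mid X_1X_2X_3)+O(1)\\
&\le R_4+O(1).
\end{aligned}$$
The last step holds because $(f,U_2^n,V_2^n)$ gives an estimate of $X_4-N_4$ with bounded mean squared error.

Combining these three bounds with (18),
$$H(U\mid U+V,W)=H(U,V\mid W)-H(U+V\mid W)\le(1-1/\vartheta)\,\ell+R_3+2R_4+O(1).\tag{19}$$

Finally,
$$\begin{aligned}
R_1+R_2+R_4+O(1)&\ge I(U_2^n;\Pi\mid X_3)+I(U;\Pi\mid X_3,U_2^n,V_2^n)\\
&\ge2\ell-H(U\mid X_3,W)-O(1)\\
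&\ge2\ell-H(U\mid U+V,W)-O(1).
\end{aligned}$$
The second line holds because $U_1$ and $U_2$ each have conditional variance at least $P/2$ given $X_3$, while $U$ approximates $U_1^n$ and node 3 estimates $U_2^n$ with bounded error. The third line uses $H(U+V\mid X_3)=O(1)$.

With (19), this gives $\Phi(\lambda,P)\ge(1+1/\vartheta)\,\ell-O(1)$. Since $\vartheta<2$, the theorem follows. ∎
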